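\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{When Minkowski Weighted $k$-Means Recovers the Clusters:\\
A Sharp Threshold for Noise Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minkowski weighted $k$-means ($mwk$-means) gives each cluster its own feature
weights so that noise can be ignored. We determine when its optimal solutions
recover the true clusters. We consider clusters of comparable size and cost,
whose features are independent and have arbitrary cluster-specific locations
and scales. The answer depends on a weighted separation $\Delta$ and on the
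largest ideal weight $\omega$. For small $\omega$ and enough data, recovery
succeeds if $\Delta\ge C\omega^{1-1/p}$, and it fails for every such mixture
with $\Delta\le c\omega^{1-1/p}$. Thus $mwk$-means tolerates noise of any
magnitude, but $s$ informative features withstand only about $s^p$ noise
features, however large the sample. For identically distributed noise features
we find the exact constant of this transition. If the weights carry their own
exponent $\beta$, the defect disappears precisely when $\beta\ge p+1$, whereas
$mwk$-means uses $\beta=p$. Finally, at constant separation, a seeded version of
the algorithm recovers the clusters with a number of restarts that does not
depend on the size of the data or the magnitude of the noise.
\end{abstract}

\section{Introduction}

A data set often contains features that say nothing about its clusters, and a
feature that is reliable in one cluster may be noisy in another.
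Feature-weighted versions of $k$-means deal with this by learning weights
together with the partition \cite{chan,huang,witten}. Among them, $mwk$-means
\cite{mwk} fits one weight vector per cluster, and uses a single exponent $p$
for both the distances and the weights.

De Amorim and Makarenkov \cite{source} recently wrote its objective as a sum of
power means and proved that features of high dispersion receive low weights.
They built a feature extraction method, CAFE, on this property. Their
statements concern the dispersions of a given partition, and hold equally for a
wrong one. They leave open the question that motivates the method: in the
presence of noise, does minimising the objective find the right clusters and
the right weights?

We answer this question with matching positive and negative results. The
obstruction is easy to describe. Take $m$ features of similar scale. Merging
two clusters that differ on $s$ features raises the objective by a fraction of
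order $s/m$, since those features can be given weight zero. The centroid freed
by the merger can put all its weight on one feature and collect the points in a
thin slab. This lowers the objective by a fraction of order $m^{-1+1/p}$, so the
exchange pays once $s\ll m^{1/p}$. Most of our work goes into proving that no
other use of the weights does better.

Our contributions are: (i) a finite-sample guarantee that near-optimal
solutions recover both the clusters and the weights
(Theorem~\ref{thm:recovery}); (ii) a matching converse for each individual
mixture (Theorem~\ref{thm:failure}), which identifies $p+1$ as the critical
weight exponent; (iii) the exact location of the transition and the number of
clusters that survive below it (Theorem~\ref{thm:sharp}); (iv) a proof that
cluster-specific weights overcome noise which defeats every common weighting
(Corollary~\ref{cor:noise} and Proposition~\ref{prop:common}); and (v) a seeding
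rule with a recovery guarantee (Theorem~\ref{thm:seed}), together with a
conditional hardness result for arbitrary data (Proposition~\ref{prop:hard}).

\section{Related work}

\subsection{Minkowski weighted $k$-means}

Let $x_1,\dots,x_n\in\mathbb{R}^m$, and fix $p>1$ and $\beta>1$. A
\emph{solution} consists of a partition of the points into \emph{cells}
$S_1,\dots,S_k$, possibly empty, together with centroids $z_l\in\mathbb{R}^m$
and weight vectors $w_l\ge0$ with $\sum_vw_{lv}=1$. Its objective is
\begin{equation}\label{eq:W}
W=\sum_{l=1}^k\sum_{i\in S_l}\sum_{v=1}^m w_{lv}^\beta|x_{iv}-z_{lv}|^p .
\end{equation}
The case $\beta=p$ is $mwk$-means \cite{mwk}, and the case $p=2$ is the
criterion of Chan et al.\ \cite{chan}. The usual algorithm minimises
\eqref{eq:W} over the cells, centroids and weights in turn, so it never
increases $W$.

Write $D_{lv}=\min_z\sum_{i\in S_l}|x_{iv}-z|^p$. The best weights for $S_l$ are
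proportional to $D_{lv}^{-1/(\beta-1)}$, and the cell then costs
\begin{equation}\label{eq:power}
\Big(\sum_v D_{lv}^{-1/(\beta-1)}\Big)^{1-\beta}.
\end{equation}
For $\beta=p$ this is the power-mean formula of \cite{source}.

\subsection{Statistical guarantees for clustering}

Following Pollard \cite{pollard}, strong consistency has been proved for several
weighted criteria \cite{cd,ewp}. Such theorems show that sample minimisers
approach population minimisers. Our question is whether these minimisers are the
true clusters. Recovery guarantees are known for other procedures, including
Lloyd's algorithm \cite{luzhou}, its covariance-adjusted version
\cite{chenzhang}, sparse spatial-median clustering \cite{zhao}, and spectral
methods for product distributions \cite{rao}. Li and Cao \cite{licao} convert a
small objective gap into a small clustering error for prototype methods. We know
of no earlier recovery threshold for \eqref{eq:W}.

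The slabs described above are related to the spurious maximisers of Gaussian
mixture likelihoods with unequal variances \cite{day,hathaway}. Those arise from
a few sample points, while the present effect persists with unlimited data. Our
seeding rule borrows the idea of fitting each cluster to a small random sample
from \cite{inaba,doc}.

\section{Theoretical analysis}

We first describe the model. We then prove a lower bound for the objective that
holds for all solutions at once, and derive the threshold from it.

\subsection{The model}

\begin{dfn}
Fix $K\ge1$. A random variable $\xi$ is \emph{regular} if $\E|\xi|^p=1$,
$\E[\sgn(\xi)|\xi|^{p-1}]=0$, it has a density bounded by $K$, and
$\Pr(|\xi|>x)\le Ke^{-x/K}$ for all $x\ge0$.
\end{dfn}

The first two conditions only fix the scale and put the Minkowski centre at
zero. Every log-concave density, including the Gaussian, Laplace and uniform
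ones, is regular after this normalisation, with $K$ depending only on $p$.

The points belong to $k\ge2$ true \emph{clusters} $G_1,\dots,G_k$, each of size
at least $\alpha n$. For $i\in G_j$ we assume
\[
x_{iv}=\mu_{jv}+\sigma_{jv}\xi_{iv},
\]
where the $\xi_{iv}$ are independent and regular, with laws that depend only on
$(j,v)$. We call $\mu_{jv}$ the \emph{centre} and $\sigma_{jv}>0$ the
\emph{scale}. The error $\err$ of a solution is the fraction of points
misassigned under the best matching of cells to clusters. Put
\[
\theta=\frac{p}{\beta-1},\qquad \gamma=\min\{1,1/\theta\},\qquad
\lambda=\log(3nm),\qquad L=\lambda^{2p+1}.
\]
Thus $\gamma<1$ exactly when $\beta<p+1$, and $\gamma=1-1/p$ for $mwk$-means.

\begin{dfn}
The \emph{ideal weights} and the \emph{ideal cost} of $G_j$ are
\[
\omega_{jv}=\frac{\sigma_{jv}^{-\theta}}{\sum_u\sigma_{ju}^{-\theta}},\qquad
F_j=\Big(\sum_u\sigma_{ju}^{-\theta}\Big)^{1-\beta}.
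\]
Let $\omega=\max_{j,v}\omega_{jv}$ and $F=\min_jF_j$. The \emph{separation}
$\Delta$ is the minimum over $j\ne j'$ of
\[
\sum_v\big(\sqrt{\omega_{jv}}-\sqrt{\omega_{j'v}}\big)^2+
\sum_v\min\{\omega_{jv},\omega_{j'v}\}
\min\Big\{1,\frac{(\mu_{jv}-\mu_{j'v})^2}{(\sigma_{jv}+\sigma_{j'v})^2}\Big\}.
\]
\end{dfn}

We assume that $F_j\le\Lambda F$ for all $j$. This places no upper bound on
individual scales, since a very noisy feature simply drops out of $F_j$. Unless
stated otherwise, $c$ and $C$ denote positive constants that depend only on
$p,\beta,K,\alpha,\Lambda$ and may change from line to line. Note that
$k\le1/\alpha$.

Since $\omega_{jv}^{\beta-1}\sigma_{jv}^p=F_j$, the true partition with its true
centres and ideal weights has objective
\[
W^*=\sum_jF_j\sum_{i\in G_j}\sum_v\omega_{jv}|\xi_{iv}|^p .
\]
In particular, every minimiser of \eqref{eq:W} has $W\le W^*$.

\subsection{Bounds for the objective}

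A cell may be chosen after seeing the data, so we must control all subsets of
the sample. Let $S$ be a set of $t$ indices. Write $\ell_v$ for the length of
the shortest closed interval containing at least $3t/4$ of the values
$\xi_{iv}$, $i\in S$. We call $v$ \emph{narrow} on $S$ if
$\ell_v\le\ell_0:=1/(16e^4K)$, and write $V(S)$ for the set of narrow features.
The first lemma shows that a set can be extremely narrow in only one feature.

\begin{lemma}\label{lem:narrow}
Let the $\xi_{iv}$ be any independent variables with densities bounded by $K$.
With probability at least $1-n^{-3}$, every $S$ of size $t\ge C_0\lambda$
satisfies
\[
|V(S)|\le\log(en/t),\qquad \sum_{v\in V(S)}\ell_v^{-1}\le Cn/t .
\]
Without its largest term, the last sum is at most $C(n/t)^{3/4}$.
\end{lemma}

\begin{proof}
Fix $S$ with $t\ge4$. There are at most $4^t$ ways to choose the points in the
interval and the leftmost of them. At least $t/2$ other points must then fall in
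the interval. Hence
\begin{equation}\label{eq:smallball}
\Pr(\ell_v\le x)\le(16Kx)^{t/2},
\end{equation}
and $v$ is narrow with probability at most $e^{-2t}$. Let
$r=\lceil\log(en/t)\rceil$. The probability that some set of size $t$ has $r$
narrow features is at most $(en/t)^tm^re^{-2tr}\le(me^{-t})^r$. Summing over
$t\ge C_0\lambda$ proves the first claim.

Next, every interval $I$ in one feature contains at most $C(n|I|+\lambda)$
points, and every rectangle $I\times I'$ in two features contains at most
$C(n|I||I'|+\lambda)$ points. Indeed, it suffices to consider bounding boxes of
at most four sample points. Condition on those points, apply Chernoff's bound to
the others, and take a union bound over $O(m^2n^4)$ choices.

The intervals defining $\ell_v$ and $\ell_{v'}$ have at least $t/2$ points of
$S$ in common. For large $C_0$ we therefore get $\ell_v\ge ct/n$ for all $v$, and
$\ell_v\ell_{v'}\ge ct/n$ for $v\ne v'$. So all features but one have
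$\ell_v\ge c\sqrt{t/n}$. Both remaining claims now follow from the first.
\end{proof}

We also need to know how far a subset can bias the moments. Define
\[
e_v=\frac1t\sum_{i\in S}(|\xi_{iv}|^p-1),\qquad
g_v=\frac1t\sum_{i\in S}\sgn(\xi_{iv})|\xi_{iv}|^{p-1},\qquad
R_v=e_v^2+g_v^2 .
\]

\begin{lemma}\label{lem:moments}
Let the $\xi_{iv}$ be independent and regular, and fix a probability vector $q$.
With probability at least $1-n^{-3}$, we have $\max|\xi_{iv}|\le C\lambda$, and
every nonempty $S$ satisfies $t\sum_vq_vR_v\le C(n\|q\|_\infty+L)$.
\end{lemma}

\begin{proof}
The first claim follows from the tail condition. Let $a_i$ have coordinates
$\sqrt{q_v}(|\xi_{iv}|^p-1)$. By the Cauchy--Schwarz inequality,
\[
t\sum_vq_ve_v^2=\frac1t\Big\|\sum_{i\in S}a_i\Big\|^2
\le\Big\|\sum_{i=1}^na_ia_i^\top\Big\| .
\]
The coordinates of $a_i$ are independent and centred, so
$\E a_ia_i^\top\preceq C\|q\|_\infty I$. Replace $a_i$ by zero if
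$\max_v|\xi_{iv}|>C\lambda$. This preserves the last inequality and gives
$\|a_i\|^2\le C\lambda^{2p}$.

The matrix Chernoff bound \cite{tropp} states that independent positive
semidefinite $m\times m$ matrices $A_i$ of norm at most $b$ satisfy
$\Pr(\|\sum A_i\|\ge x)\le m2^{-x/b}$ whenever $x\ge2e\|\sum\E A_i\|$. Apply it
with $x=C(n\|q\|_\infty+L)$. The same argument handles $g_v$.
\end{proof}

The next lemma is deterministic and concerns one feature, whose index we omit.
Below, $y\ge0$ will be the ratio of a weight to its ideal value, and $h$ the
standardised displacement of a centroid. Put
\begin{align*}
\varphi(h)&=\frac1t\sum_{i\in S}|\xi_i-h|^p, &
u(y,h)&=y^\beta\varphi(h)-\varphi(0)-\beta(y-1),\\
B(y)&=y^\beta-1-\beta(y-1), &
\rho(y,h)&=(\sqrt y-1)^2+\min\{h^2,1\}.
\end{align*}
The term $\beta(y-1)$ is a Lagrange term for the constraint on the weights. It
allows us to treat the features separately.

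\begin{lemma}\label{lem:one}
Suppose that $\ell>0$. For all $y\ge0$ and $h\in\mathbb{R}$:
\begin{enumerate}
\item[(a)] $u\ge c\rho-CR-C\min\{y,\ell^{-\theta}\}$;
\item[(b)] if the feature is not narrow, then $u\ge c\rho-CR$;
\item[(c)] if the feature is not narrow, then
$u\ge(1-\eta)B(\min\{y,1\})-C_\eta R$ for every $\eta\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) More than $t/4$ of the values are at least $\ell/3$ away from $h$. Hence
\begin{equation}\label{eq:crude}
\varphi(h)\ge\tfrac14(\ell/3)^p,\qquad
(\beta+1)y-y^\beta\varphi(h)\le C\min\{y,\ell^{-\theta}\},
\end{equation}
where the second bound holds because its left side is positive only if
$y\le C\ell^{-\theta}$. Since $\varphi(0)=1+e$ and $e\le(\beta-1)/2+CR$,
\[
u\ge y+(\beta-1)/2-CR-C\min\{y,\ell^{-\theta}\}.
\]
As $\rho\le y+2$, this proves (a).

(b) Let $\delta\le1$ be a small constant. If $R>\delta$, then
$\ell^{-\theta}\le CR$, and (a) suffices. Suppose $R\le\delta$. More than $t/4$
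of the values have $|\xi_i|>\ell_0/2$. Since $\varphi(0)\le2$, at most $t/8$ have
$|\xi_i|>16$. So at least $t/8$ satisfy $\ell_0/2<|\xi_i|\le16$. For these, the
convex function $h\mapsto|\xi_i-h|^p$ has second derivative at least $c$ on
$|h|\le\ell_0/4$, so it exceeds its tangent at zero by $c\min\{h^2,|h|\}$. The
other terms of $\varphi$ also lie above their tangents. Thus
$\varphi(h)\ge1+e-pgh+c\min\{h^2,|h|\}$. For small $\delta$ this gives
\begin{equation}\label{eq:convex}
\varphi(h)\ge1+\chi,\qquad \chi=e-Cg^2+c_1\min\{h^2,1\},
\end{equation}
for any sufficiently small $c_1\ge0$. With $Y=y^\beta-1$ we obtain
\begin{equation}\label{eq:u}
u\ge B(y)+\chi Y-Cg^2+c_1\min\{h^2,1\}.
\end{equation}
The function $B$ vanishes only at $y=1$, has $B''(1)>0$, and grows like
$y^\beta$. Hence $B(y)\ge c\min\{Y^2,|Y|\}$ and $B(y)\ge c(\sqrt y-1)^2$. If
$\delta$ and $c_1$ are small, then so is $|\chi|$, and
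\[
\tfrac12B(y)+\chi Y\ge-C\chi^2\ge-CR-Cc_1^2\min\{h^2,1\}.
\]
Choosing $c_1>0$ with $Cc_1\le1/2$ proves (b).

(c) If $y\ge1$ or $R>\delta$, the claim follows from (b), since $B\le\beta-1$ on
$[0,1]$. Otherwise $|Y|\le1$. Use \eqref{eq:u} with $c_1=0$, together with
$|\chi Y|\le\eta B(y)+C_\eta\chi^2$.
\end{proof}

We can now bound the objective. The distance of a cell's parameters from those
of $G_j$, and its average over the sample, are
\begin{gather*}
d_j(w,z)=\sum_v\big(\sqrt{w_v}-\sqrt{\omega_{jv}}\big)^2
+\sum_v\omega_{jv}\min\Big\{1,\frac{(z_v-\mu_{jv})^2}{\sigma_{jv}^2}\Big\},\\
\mathcal{D}=\frac1n\sum_{j,l}|G_j\cap S_l|\,d_j(w_l,z_l).
\end{gather*}

\begin{proposition}\label{prop:main}
With probability at least $1-1/n$, every solution satisfies
\begin{equation}\label{eq:main}
\frac{W-W^*}{nF}\ge c\,\mathcal{D}-C\Big(\omega^\gamma+\frac Ln\Big).
\end{equation}
On the same event, $\omega^\gamma$ can be replaced by $\omega$ for every solution
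whose cells all have at least $\alpha n/2$ points.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:narrow}, and Lemma~\ref{lem:moments} with
$q=(\omega_{jv})_v$ for each $j$. Fix $S=G_j\cap S_l$ of size $t\ge1$, and put
$y_v=w_{lv}/\omega_{jv}$ and $h_v=(z_{lv}-\mu_{jv})/\sigma_{jv}$. Since
$\sum_v\omega_{jv}(y_v-1)=0$, the points of $S$ contribute exactly
\[
F_j\,t\sum_v\omega_{jv}u_v(y_v,h_v)
\]
to $W-W^*$. Moreover, $\sum_v\omega_{jv}\rho(y_v,h_v)=d_j(w_l,z_l)$.

Let $\bar w\le1$ be the largest weight in the solution. Because
$\theta\gamma\le1$, a narrow feature satisfies
\[
\omega_{jv}\min\{y_v,\ell_v^{-\theta}\}\le\min\{\bar w,\omega\ell_v^{-\theta}\}
\le\bar w^{1-\gamma}\omega^\gamma\ell_v^{-1}.
\]
For $t\ge C_0\lambda$, the three lemmas therefore give
\[
t\sum_v\omega_{jv}u_v\ge c\,t\,d_j(w_l,z_l)
-C\big(n\omega+L+n\bar w^{1-\gamma}\omega^\gamma\big).
\]
This also holds for $t<C_0\lambda$. In that case the left side is at least
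$-t\max|\xi_{iv}|^p\ge-CL$, and $d_j\le3$. Summing over $j$ and $l$ yields
\begin{equation}\label{eq:wbar}
\frac{W-W^*}{nF}\ge c\,\mathcal{D}
-C\Big(\omega+\bar w^{1-\gamma}\omega^\gamma+\frac Ln\Big),
\end{equation}
which implies \eqref{eq:main}.

If $|S_l|\ge\alpha n/2$, then $|G_j\cap S_l|\ge\alpha^2n/2$ for some $j$, so
$w_{lv}\le2\omega+2d_j(w_l,z_l)\le C(\omega+\mathcal{D})$. When this holds for
all cells, Young's inequality gives
$\bar w^{1-\gamma}\omega^\gamma\le\eta\mathcal{D}+C_\eta\omega$ for any $\eta>0$.
A small $\eta$ in \eqref{eq:wbar} proves the second claim.
\end{proof}

\subsection{The threshold for recovery}

The proposition says that a wrong solution can gain at most about
$\omega^\gamma$, relative to the ideal cost. Confusing two clusters loses about
$\Delta$. Comparing the two gives the positive result.

\begin{theorem}\label{thm:recovery}
Let $p,\beta>1$ and $\tau\ge0$, and suppose that
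$\Delta\ge C(\omega^\gamma+L/n+\tau)$. With probability at least $1-1/n$, every
solution with $W\le W^*+\tau nF$ satisfies, after relabelling its cells,
\[
\err\le\frac{C}{\Delta}\Big(\omega+\frac Ln+\tau\Big),\qquad
\max_jd_j(w_j,z_j)\le C\Big(\omega+\frac Ln+\tau\Big).
\]
In particular, this holds with $\tau=0$ for every minimiser of \eqref{eq:W}.
\end{theorem}

\begin{proof}
For any $z_v$ we have
\[
\frac{|\mu_{jv}-\mu_{j'v}|}{\sigma_{jv}+\sigma_{j'v}}\le
\frac{|z_v-\mu_{jv}|}{\sigma_{jv}}+\frac{|z_v-\mu_{j'v}|}{\sigma_{j'v}}.
\]
Together with $(a+b)^2\le2a^2+2b^2$, this gives
$d_j(w,z)+d_{j'}(w,z)\ge\Delta/2$ for all $w,z$ and $j\ne j'$.

Call $S_l$ \emph{close} to $G_j$ if $d_j(w_l,z_l)<\Delta/4$. A cell is close to
at most one cluster. The fraction of points whose cell is not close to their
cluster is at most $4\mathcal{D}/\Delta$. By \eqref{eq:main} and the assumption
on $\Delta$, this is at most $\alpha/2$. Hence every cluster has a close cell,
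and closeness is a bijection. Each cell contains at least $\alpha n/2$ points of
its cluster, and $\err\le4\mathcal{D}/\Delta$. The second part of
Proposition~\ref{prop:main} now gives $\mathcal{D}\le C(\omega+L/n+\tau)$, and
both bounds follow.
\end{proof}

When $\gamma<1$, the condition on $\Delta$ is stronger than the error bound
suggests. It is nevertheless necessary, for each mixture in the model.

\begin{theorem}\label{thm:failure}
Let $\beta<p+1$. Suppose that $\omega\le c$, $L/n\le c\,\omega^\gamma$ and
$\Delta\le c\,\omega^\gamma$. With probability at least $1-C/(n\omega^\gamma)$,
every minimiser of \eqref{eq:W} has a cell with fewer than $\alpha n/2$ points,
and hence has $\err>\alpha/2$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:main}, a solution without such a cell has
$W\ge W^*-CnF(\omega+L/n)$. Since $\gamma<1$, it suffices to construct a solution
with $W\le W^*-c_2nF\omega^\gamma$, where $c_2>0$ does not depend on the small
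constant in the hypotheses.

\emph{Merging two clusters.} Say that $G_1$ and $G_2$ attain $\Delta$. Let
$Q=\{v:|\mu_{1v}-\mu_{2v}|\le\sigma_{1v}+\sigma_{2v}\}$. Put
$\tilde w_v=\min\{\omega_{1v},\omega_{2v}\}$ on $Q$, and $\tilde w_v=0$
elsewhere. A termwise comparison with the definition of $\Delta$ gives
\[
\sum_v(\tilde w_v-\omega_{jv})^2/\omega_{jv}\le4\Delta\qquad(j=1,2),
\]
and so $|\sum_v\tilde w_v-1|\le2\sqrt\Delta$. Give the cell $G_1\cup G_2$ the
weights $w=\tilde w/\sum_v\tilde w_v$. In each feature, use the centre of the
cluster with the smaller scale. The other clusters keep their ideal parameters.

For $j\in\{1,2\}$ define $y_v,h_v$ as before, taking $h_v=0$ when $w_v=0$. Then
\[
y_v\le2,\qquad|h_v|\le2,\qquad
\sum_v\omega_{jv}\big((y_v-1)^2+y_vh_v^2\big)\le C\Delta .
\]
In this range, $U=y^\beta|\xi-h|^p-|\xi|^p-\beta(y-1)$ has both $\E U$ and
$\E U^2$ at most $C((y-1)^2+yh^2)$. Here we use $\E|\xi-h|^p\le1+Ch^2$, which
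holds because regularity bounds $\E|\xi-h|^{p-2}$. Thus the merger changes the
cost of a point by an amount with mean at most $CF\Delta$ and variance at most
$CF^2\omega\Delta$.

\emph{Using the free cell.} Choose $(j,v)$ with $\omega_{jv}=\omega$. For
$i\in G_j$ we have $\Pr(|\xi_{iv}|\le2)\ge1/2$. So there is an $h_0$ for which
the event $A_i=\{|\xi_{iv}-h_0|\le\omega^\gamma/4\}$ has probability between
$c\,\omega^\gamma$ and $C\omega^\gamma$. Give the free cell weight one on $v$ and
centre $\mu_{jv}+\sigma_{jv}h_0$. Move into it the points of $G_j$ for which
$A_i$ holds. As $p\gamma=\beta-1$, each now costs
$F_j\omega^{1-\beta}|\xi_{iv}-h_0|^p\le F_j/4$.

Let $P_i$ be the previous cost of point $i$ without feature $v$. It is
independent of $A_i$, and $\E P_i^2\le CF^2$. By Jensen's inequality,
\[
\E P_i\ge F_j\sum_{v'\ne v}\omega_{jv'}y_{v'}^\beta
\ge F_j(1-2^\beta\omega)\ge F_j/2,
\]
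where $y\equiv1$ if $j>2$. The saving on point $i$ is at least
$(P_i-F_j/4)\mathbf{1}_{A_i}$, which has mean at least $cF\omega^\gamma$ and
variance at most $CF^2\omega^\gamma$.

Altogether, $W-W^*$ is bounded by a sum of independent terms, with total mean at
most $nF(C\Delta-c\,\omega^\gamma)$ and total variance at most
$CnF^2\omega^\gamma$. Chebyshev's inequality completes the proof.
\end{proof}

To interpret these theorems, let all scales lie between two positive constants.
Let $m-s$ noise features have the same law in every cluster, and let any two
clusters have centres at least a constant apart on the other $s$ features. Then
$\omega\asymp1/m$ and $\Delta\asymp s/m$. For $n\ge mL$ there are two regimes.
\begin{itemize}
\item If $\beta<p+1$, the threshold is $s\asymp m^{(p+1-\beta)/p}$. For
$mwk$-means it is $s\asymp m^{1/p}$.
\item If $\beta\ge p+1$, the error is $O(1/s)$, whatever the number of noise
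features.
\end{itemize}
The requirement $s\to\infty$ in the second regime cannot be weakened. For
Gaussian features with bounded $s$ and bounded gaps between the centres, even a
classifier that knows the parameters errs on a constant fraction of the points.

\subsection{The exact transition}

We now locate the transition exactly when the feature laws are fixed. Let
$\beta<p+1$, and let $f_0,f_1,\dots,f_k$ be densities that are regular after a
shift and rescaling. Assume that $f_0$ has centre $0$ and scale $1$, and that
$f_1,\dots,f_k$ have distinct centres. There are $s\ge1$ informative features,
with density $f_j$ in $G_j$, and $m-s$ noise features with density $f_0$.
Constants may now depend on these densities. We let $m\to\infty$ with
\[
|G_j|/n\to\pi_j>0,\qquad s/m^{1-\gamma}\to\nu\in[0,\infty),\qquad
nm^{-\gamma}/L\to\infty .
\]

For $b\in[0,1]^k$, write $|b|=\sum_jb_j$, and let $\sigma(b)$ be the scale of
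the density $f_b=\sum_jb_jf_j/|b|$, so that
$\sigma(b)^p=\min_z\int|x-z|^pf_b(x)\,dx$. Define $\Gamma(0)=0$ and
\begin{gather*}
\Gamma(b)=(\beta-1)|b|\,\sigma(b)^{-\theta},\qquad
\Gamma_r=\max_{b^1+\dots+b^r=\pi}\ \sum_{l=1}^r\Gamma(b^l),\\
H=\max\{\|f_0\|_\infty,\|f_\pi\|_\infty\},\qquad
\kappa=\frac{2p}{p+1}\max_{0<a\le1}\frac{(1-(1-a)^\beta)^{1+1/p}}{a^{\beta/p}} .
\end{gather*}
The proof shows that $\nu\Gamma_r$ is the value of $r$ cells spent on the
clusters, and that $\kappa H$ is the value of one cell spent on a slab.

\begin{theorem}\label{thm:sharp}
Suppose that $\nu\Gamma_r+(k-r)\kappa H$ has a unique maximiser
$r\in\{1,\dots,k\}$. With probability tending to one, every minimiser of
\eqref{eq:W} has $r$ cells of size $\Omega(n)$ and $k-r$ cells of size $o(n)$.
If $r=k$, then $\err=o(1)$.
\end{theorem}

\begin{proof}
For a cell with parameters $(w,z)$, put $y_v=mw_v$, and define the \emph{gain}
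of a point $x$ in that cell as
\[
\sum_{v\text{ noise}}|x_v|^p+\beta s-\sum_vy_v^\beta|x_v-z_v|^p .
\]
Minimising $W$ is the same as maximising the total gain. In this proof we compute
$\ell_v,\varphi_v,u_v$ from the raw values $x_{iv}$, enlarging $K$ so that it
bounds their densities. Since $\sum_vy_v=m$, a cell $S$ of size $t$ has gain
\begin{equation}\label{eq:gain}
t\sum_{v\text{ informative}}\big(\beta y_v-y_v^\beta\varphi_v(z_v)\big)
-t\sum_{v\text{ noise}}u_v(y_v,z_v).
\end{equation}
We measure gains in units of $M=nm^{1-\gamma}$. Apply Lemma~\ref{lem:narrow} to
all features, and Lemma~\ref{lem:moments} to the noise features with uniform $q$.
Then $t\sum_{v\text{ noise}}R_v\le C(n+mL)=o(M)$. A cell with $t<C_0\lambda$
gains at most $CmL=o(M)$, so assume $t\ge C_0\lambda$. Let $b_j=|S\cap G_j|/n$.
The estimates in Steps 1 and 2 hold uniformly over cells and their parameters,
with probability tending to one.

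\emph{Step 1: informative features that are not narrow contribute at most
$M(\nu\Gamma(b)+o(1))$.} Maximising over $y$ gives
$\beta y-y^\beta\varphi\le(\beta-1)\varphi^{-1/(\beta-1)}$, which is at most $C$
by \eqref{eq:crude}. Fix $\eta>0$. If $t<\eta n$, the contribution is at most
$C\eta ns=O(\eta M)$.

Let $t\ge\eta n$ and fix $\delta>0$. By Hoeffding's inequality on a finite grid,
the empirical distribution function of an informative feature on a fixed $S$ is
uniformly within $\delta$ of that of $f_b$, except with probability
$e^{-\Omega(n)}$. The features are independent, there are $2^n$ sets, and
$\log m=o(n)$. So, by a union bound, every such $S$ has only $O(1)$ exceptional
features. For the others, and for any $T>0$,
\[
\varphi_v(z)\ge\int\min\{|x-z|^p,T\}f_b(x)\,dx-2T\delta .
\]
As $T\to\infty$, the infimum of the integral over $z$ tends to $\sigma(b)^p$,
uniformly in $b$. Choose $T$ and then $\delta$ so that
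$\varphi_v\ge\sigma(b)^p-\eta$. The contribution is then at most
$ns(\Gamma(b)+O(\eta))+O(n)$. Since $\eta$ is arbitrary, the claim follows.

\emph{Step 2: the remaining part $J$ of \eqref{eq:gain} is at most
$M(\kappa H+o(1))$, and at most $o(M)$ if $t=\Omega(n)$.} Write
$t=\zeta nm^{-\gamma}$, so that $tm=\zeta M$. Here $\theta=1/\gamma>1$. By
Lemmas~\ref{lem:narrow} and~\ref{lem:one} and by \eqref{eq:crude},
\[
J\le Ct\min\{m,(n/t)^\theta\}+o(M)=CM\min\{\zeta,\zeta^{1-\theta}\}+o(M).
\]
This proves the second assertion. It also reduces the first to the case where
$\zeta$ lies in a fixed compact subset of $(0,\infty)$.

If no feature is narrow, then $J\le o(M)$. Otherwise let $v_0$ minimise $\ell_v$,
and put $a=w_{v_0}$. Since
$\min\{y_v,\ell_v^{-\theta}\}\le m^{1-\gamma}/\ell_v$, the other narrow features
contribute at most $Ctm^{1-\gamma}(n/t)^{3/4}+o(M)=o(M)$.

There are $m(1-o(1))$ noise features that are not narrow, and their $y_v$ sum to
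at most $m(1-a)$. The function $B(\min\{y,1\})$ is convex and non-increasing. By
Lemma~\ref{lem:one}(c) and Jensen's inequality, these features contribute at most
$-\zeta MB(1-a)+o(M)$.

It remains to treat $v_0$. For any fixed $\eta>0$, the Chernoff argument of
Lemma~\ref{lem:narrow} shows that every interval $I$ contains at most
$(1+\eta)Hn|I|+C_\eta\lambda$ points. So the $i$th nearest point to $z_{v_0}$
lies at distance at least $(i-C_\eta\lambda)/(2(1+\eta)Hn)$. As
$t/\lambda\to\infty$,
\[
\varphi_{v_0}(z_{v_0})\ge\frac{1-o(1)}{p+1}\Big(\frac{t}{2Hn}\Big)^p .
\]
Whichever type of feature $v_0$ is, it contributes at most
$t(\beta ma-(ma)^\beta\varphi_{v_0})+o(M)$. Put
$A=\beta a-B(1-a)=1-(1-a)^\beta$. Adding the contributions gives
\[
\frac JM\le\zeta A-\frac{a^\beta\zeta^{p+1}}{(p+1)(2H)^p}+o(1).
\]
The main term vanishes if $a=0$. Otherwise its maximum over $\zeta$ is
$\frac{2p}{p+1}HA^{1+1/p}a^{-\beta/p}\le\kappa H$.

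\emph{Step 3: a total gain of $M(\nu\Gamma_r+(k-r)\kappa H-o(1))$ is attained.}
Without looking at the data, divide the clusters among $r$ cells in proportions
tending to maximisers $b^1,\dots,b^r$ of $\Gamma_r$. Give a cell with proportions
$b$ the centres and ideal weights determined by $f_b$ and $f_0$. The gain of a
point has $L^2$ norm $O(s)$. By \eqref{eq:power}, its mean under these
proportions is
\[
m-s+\beta s-m^\beta\big(m-s+s\sigma(b)^{-\theta}\big)^{1-\beta}
=(\beta-1)s\,\sigma(b)^{-\theta}+O(s^2/m).
\]
By Chebyshev's inequality, these cells gain $M(\nu\Gamma_r-o(1))$.

Now fix $\eta>0$. Take a feature $v$ whose density, $f_0$ or $f_\pi$, has
essential supremum $H$. Choose $k-r$ distinct Lebesgue points $z$ at which this
density exceeds $H-\eta$. Let $a$ attain $\kappa$, with $A$ as above. For each
$z$, form a cell with weight $a$ and centre $z$ in feature $v$. Spread the weight
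$1-a$ evenly over the other noise features, with centres zero. Move into this
cell the points with
\[
A-m^{\beta-1}a^\beta|x_v-z|^p\ge0 .
\]
These slabs have width $O(m^{-\gamma})$, so they are disjoint for large $m$.
Conditionally on $x_v$, the new gain of a moved point is $m$ times the displayed
expression, up to $o(m)$ in $L^2$. Its old gain is $O(s)=o(m)$ in $L^2$. The
positive part of the displayed expression has integral $\kappa m^{-\gamma}$.
Since $nm^{-\gamma}\to\infty$, Chebyshev's inequality shows that each slab adds
at least $M(\kappa(H-\eta)-o(1))$. Finally, let $\eta\to0$.

\emph{Step 4: conclusion.} Consider any sequence of minimisers on the events
above, and a subsequence along which the proportions $b^1,\dots,b^k$ of the cells
converge. Suppose that $r'$ of the limits are nonzero. Steps 1--3 give
\[
\nu\Gamma_r+(k-r)\kappa H\le\nu\sum_l\Gamma(b^l)+(k-r')\kappa H
\le\nu\Gamma_{r'}+(k-r')\kappa H .
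\]
Hence $r'=r$, which proves the claim about sizes.

If $r=k$, then $\nu>0$, and so $\sum_l\Gamma(b^l)=\Gamma_k$. Let $\sigma_j$ be
the scale of $f_j$. The centres are distinct, so
$\sigma(b)^p>\sum_jb_j\sigma_j^p/|b|$ whenever $b$ has two nonzero coordinates.
For such $b$, Jensen's inequality gives
$\Gamma(b)<(\beta-1)\sum_jb_j\sigma_j^{-\theta}$, while equality holds if $b$ has
one nonzero coordinate. Thus $\Gamma_k$ is attained only by the true partition,
and $\err\to0$.
\end{proof}

\subsection{Illustration}

Take $mwk$-means with $p=2$ and two clusters of equal size. Let the noise
features be $\mathcal{N}(0,1)$ and the informative features be
$\mathcal{N}(\pm\delta/2,1)$. Then $\kappa=\sqrt3$, attained at $a=1/2$. Also
$H=1/\sqrt{2\pi}$ and $\Gamma_2-\Gamma_1=\delta^2/(4+\delta^2)$. The transition
therefore occurs at
\[
s\,\frac{\delta^2}{4+\delta^2}=\sqrt{\frac{3m}{2\pi}} .
\]
Above this value by any fixed factor, the optimum classifies almost all points
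correctly. Below it by any fixed factor, the optimum puts almost all points in
one cell. In particular, $0.69\sqrt m$ informative features are asymptotically
too few, however large the fixed gap $\delta$ is.

\section{Cluster-specific noise and computation}

\subsection{Noise of arbitrary magnitude}

The experiments in \cite{source} add Gaussian noise to randomly chosen (cluster,
feature) pairs. Theorem~\ref{thm:recovery} gives a guarantee for this kind of
corruption that does not depend on its magnitude. We use the corrupted data as
they are, without renormalising.

\begin{cor}\label{cor:noise}
Fix $A\ge1$ and $\eta<1$. Let the clean features be log-concave with scales in
$[1/A,A]$, and let any two clusters have centres at least $1/A$ apart on at least
$m/A$ features. Corrupt each (cluster, feature) pair independently with
probability $\eta$, by adding independent Gaussian noise with any variance, which
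may depend on the pair. With probability at least $1-1/n-Ce^{-cm}$, every
minimiser of \eqref{eq:W} has
\[
\err+\max_j\sum_v\big(\sqrt{w_{jv}}-\sqrt{\omega_{jv}}\big)^2
\le C\Big(\frac1m+\frac Ln\Big)
\]
after relabelling. The constants depend only on $p,\beta,\alpha,A,\eta$.
\end{cor}

\begin{proof}
Adding independent Gaussian noise preserves log-concavity and cannot decrease a
scale. With probability $1-Ce^{-cm}$, any two clusters keep $cm$ separating
features that are clean in both. Then $\sum_v\sigma_{jv}^{-\theta}\asymp m$ for
every $j$, so $\Lambda\le C$, $\omega\le C/m$ and $\Delta\ge c$. Apply
Theorem~\ref{thm:recovery}. If its hypothesis fails, the stated bound is trivial.
\end{proof}

Weights shared by all clusters cannot give such a guarantee. The next result
covers $k$-means after any rescaling of the features, as well as the optimal
solutions of the common-weight criteria in \cite{huang,witten}.

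\begin{proposition}\label{prop:common}
Let $k=4$, let $m$ be even, and let each cluster have at least four points. Add
$T$ times standard Gaussian noise to the first half of the features in $G_3$, and
to the second half in $G_4$. Almost surely, for all large $T$ and every
probability vector $q$, each partition minimising $\sum_l\sum_vq_vD_{lv}$ puts
$G_1\cup G_2$ in one cell.
\end{proposition}

\begin{proof}
Divide the data by $T$. There are finitely many partitions and $q$ ranges over a
compact set, so it suffices to prove the claim for the limiting data as
$T\to\infty$. There, all of $G_1\cup G_2$ lies at the origin. Discard the
features with $q_v=0$. Each remaining feature takes at least five values, so the
optimal cost is positive.

Suppose that two cells of an optimal partition contain the origin. It is then
equally far from both centroids, so moving one copy between the cells preserves
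optimality. The centroid of the receiving cell is thus optimal both with and
without that copy. Differentiating shows that it is the origin. By symmetry, both
centroids are the origin. We can now merge the two cells at no cost and use the
free cell to lower the objective, a contradiction.
\end{proof}

If the clean clusters in this example have comparable scales and are separated on
every feature, then $\Lambda\le C$, $\omega\le C/m$ and $\Delta\ge c$ for all
large $T$. So Theorem~\ref{thm:recovery} applies to the same data, once $m$ and
$n/L$ are large.

\subsection{Finding a good solution}

For arbitrary data, little can be guaranteed. By \eqref{eq:power}, a cell costs
at least $m^{1-\beta}\min_vD_{lv}$, as observed in \cite{source} for $\beta=p$.
For fixed $k$, trying one feature and one data value per cell therefore gives an
$O(m^{\beta-1})$-approximation in polynomial time. This exponent is best
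possible under standard hypotheses. We use the following theorem of Manurangsi
\cite{manurangsi}. If the Small Set Expansion Hypothesis holds and
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for every $\varepsilon>0$ the
largest balanced biclique of an $m$-vertex bipartite graph cannot be approximated
within $m^{1-\varepsilon}$ in polynomial time.

\begin{proposition}\label{prop:hard}
Under these hypotheses, for every $\varepsilon>0$, no polynomial-time algorithm
minimises \eqref{eq:W} within a factor $m^{\beta-1-\varepsilon}$, even for $k=2$.
\end{proposition}

\begin{proof}
Take a bipartite graph with sides $A,B$ and at least one edge, and use its
vertices as features. Two points $a^\pm$ equal $\pm1$ on $A$ and $\pm T$ on $B$.
Two points $b^\pm$ equal $\pm T$ on $A$ and $\pm1$ on $B$. For each non-edge in
$A\times B$, add a point equal to $T$ at its two ends and zero elsewhere. Choose
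$T$ polynomial in $m$, so that two values at least $T-1$ apart in a cell force
$D_{lv}^{-1/(\beta-1)}\le m^{-2}$.

A cell containing one of $a^\pm$ and one of $b^\pm$ costs at least
$m^{\beta-1}$. Otherwise, let $A'\subseteq A$ consist of the features on which
the cell of $a^\pm$ has no value $T$, and define $B'\subseteq B$ likewise. By
\eqref{eq:power}, the partition costs
\[
2\big(|A'|+O(1/m)\big)^{1-\beta}+2\big(|B'|+O(1/m)\big)^{1-\beta}.
\]
The pair $(A',B')$ is a biclique, since each non-edge point lies in one of the
cells. Conversely, every biclique is contained in such a pair: put each non-edge
point on a side where its end is outside the biclique. An
$m^{\beta-1-\varepsilon}$-approximation thus yields a balanced biclique within a
factor $O(m^{1-\varepsilon/(\beta-1)})$ of the largest.
\end{proof}

Within our model, however, restarts suffice when $\Delta$ is bounded below, as it
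is in Corollary~\ref{cor:noise}. Algorithm~\ref{alg:seed} differs from the usual
procedure only in its initialisation.

\begin{algorithm}
\caption{Seeded $mwk$-means}\label{alg:seed}
\begin{algorithmic}[1]
\Require Data, $k$, exponents $p$ and $\beta$, seed size $t$, number of restarts $N$.
\For{each of the $N$ restarts}
\State Draw $k$ disjoint sets of $t$ points uniformly at random.
\State Let $z_l,w_l$ be the optimal centroid and weights of the $l$th set.
\State Assign each point to the cell in which it costs least.
\State Run any number of the usual iterations.
\EndFor
\State \Return the solution with the lowest objective.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:seed}
For all $\varepsilon,\Delta_0\in(0,1)$ there are $t$, $N$ and $c_0>0$, depending
only on $\varepsilon,\Delta_0,p,\beta,K,\alpha,\Lambda$, with the following
property. If $\Delta\ge\Delta_0$ and $\omega+L/n\le c_0$, then
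Algorithm~\ref{alg:seed} returns a solution with $\err\le\varepsilon$ with
probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Let $\tau=c\,\varepsilon\Delta_0$, and call a seeding \emph{good} if its first
assignment has $W\le W^*+\tau nF$. The iterations do not increase $W$, so by
Theorem~\ref{thm:recovery} one good seeding suffices. Call a seeding \emph{pure}
if its $j$th set lies in $G_j$ for every $j$. This has probability at least
$(\alpha/2)^{kt}$ once $\alpha n\ge2t$.

Fix a pure seeding and a cluster $G_j$. Let $\hat h_v$ minimise $\varphi_v$ on
the $j$th seed. Put $Y_v=\varphi_v(\hat h_v)^{-1/(\beta-1)}$ and
$\psi_v(h)=\E|\xi_{iv}-h|^p$, where $i\in G_j$. Given the seed, any other point
of $G_j$ has expected cost
\begin{equation}\label{eq:seed}
F_j\,\frac{\sum_v\omega_{jv}Y_v^\beta\psi_v(\hat h_v)}
{\big(\sum_v\omega_{jv}Y_v\big)^\beta}
\end{equation}
in the $j$th cell.

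The following limits, as $t\to\infty$, are uniform over regular laws. We have
$R_v\to0$ in probability, and $v$ is narrow with probability at most $e^{-2t}$.
By \eqref{eq:convex} and $\varphi_v(\hat h_v)\le1+e_v$, it follows that
$\hat h_v\to0$ and $Y_v\to1$ in probability. By \eqref{eq:smallball},
\eqref{eq:crude} and $|\hat h_v|^p\le2^p\varphi_v(0)$, both $Y_v$ and
$Y_v^\beta\psi_v(\hat h_v)$ have bounded second moments for large $t$. Hence both
tend to one in $L^1$, and so do their weighted averages. The ratio in
\eqref{eq:seed} therefore tends to one in probability, uniformly in $m$ and in
the scales.

The $L^2$ norm of $|\xi-h|^p$ is at most $C$ times its mean, uniformly in $h$.
The same then holds for the cost of a point. By Chebyshev's inequality, the
average cost and the average ideal cost of the non-seed points of $G_j$ are both
$F_j(1+o(1))$ in probability, as $t$ and then $n$ grow. The seed points together
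cost no more than with the ideal parameters, since their parameters are optimal
for them.

So, for large $t$ and small $c_0$, a fixed pure seeding is good with probability
at least $1-\varepsilon/4$. By Markov's inequality, with probability at least
$1-\varepsilon/2$ over the data, at least half of the pure seedings are good.
Take $N=\lceil2(2/\alpha)^{kt}\log(4/\varepsilon)\rceil$, and $c_0$ small enough
that $1/n\le\varepsilon/4$.
\end{proof}

\section{Conclusion}

We have determined when the $mwk$-means objective identifies the true clusters
and their weights. Its cluster-specific weights protect it against noise of any
magnitude, which common weights cannot do. The same freedom allows a cell to
profit from a thin slab, and this limits the number of noise features to the
order of $s^p$. Raising the weight exponent from $p$ to $p+1$ removes the limit,
and no smaller exponent does. At $\beta=p+1$ the ideal weights are proportional
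to the inverse scales, so rescaling by them, as CAFE does, equalises the scales
of the features within each cluster.

Our results assume that features are independent within clusters. The negative
results concern global minimisers, and a local search may well stop near the true
partition below the threshold. It remains open to analyse the standard random
initialisation, and to minimise the objective in polynomial time within our model
when $\Delta$ tends to zero.

\end{document}
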